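\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\title{On Proving Generalized Trace Minimization by Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Hermitian $A$, $B$, and $D$, Liang, Wang, Zhang, and Li determined the infimum of $\tr(DX^{\HH}AX)$ subject to $X^{\HH}BX=I_k$ in two settings: $B$ is positive definite, or $B$ is indefinite, possibly singular, and the pencil $A-\lambda B$ is positive semi-definite. We give short, self-contained proofs of both theorems. The lower bounds come from counting negative eigenvalues of $A-tB$ and summing by parts. Neither the canonical form of a semi-definite pencil nor the hyperbolic polar decomposition is needed. In the second setting, if the constraint can be met, the infimum is finite exactly when $D$ is positive semi-definite or $A$ is a real multiple of $B$. The latter alternative requires a small correction to the statement of 2021.
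\end{abstract}

\section{Introduction}

Many eigenvalue solvers and dimension reduction methods minimize the trace of a quadratic form in a matrix variable. Their model is Fan's principle \cite{fan}: a Hermitian matrix $A$ with eigenvalues $\lambda_1\le\cdots\le\lambda_n$ satisfies
\[
\min_{X^{\HH}X=I_k}\tr(X^{\HH}AX)=\lambda_1+\cdots+\lambda_k .
\]
A change of variables covers the constraint $X^{\HH}BX=I_k$ with positive definite $B$. An indefinite $B$ is harder, because the feasible set is unbounded. For a positive semi-definite pencil $A-\lambda B$, and in the notation of section~\ref{sec:indef},
\begin{equation}\label{eq:unweighted}
\inf_{X^{\HH}BX=J_k}\tr(X^{\HH}AX)=\sum_{i=1}^{k_+}\lambda_i^+-\sum_{i=1}^{k_-}\lambda_i^- .
\end{equation}
This is due to Kova\v{c}-Striko and Veseli\'c \cite{kv} for nonsingular $B$, and to Liang, Li, and Bai \cite{llb} in general.

Inserting a Hermitian weight $D$ gives a cost function of Brockett type, studied for $B=I$ in \cite{brockett,lsw}. Related trace inequalities for an indefinite inner product appear in \cite{bebiano}. Liang, Wang, Zhang, and Li \cite{lwzl} solved
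\begin{equation}\label{eq:problem}
\inf_{X^{\HH}BX=I_k}\tr(DX^{\HH}AX)
\end{equation}
for positive definite $B$, and for positive semi-definite pencils with indefinite $B$. In the second case they put the pencil in the canonical form of \cite[Lemma~3.8]{llb}, complete $X$ to a $J$-unitary matrix, and take its hyperbolic polar decomposition, followed by a singular value decomposition. They then apply Ostrowski's theorem and their result for definite $B$, which rests on majorization. Singular $B$ and Jordan blocks receive separate treatment. The sequel \cite{ll} handles two matrix pairs, using canonical forms, the hyperbolic decomposition, and Birkhoff's theorem. For positive definite $A$ and $D$ under orthogonal or symplectic constraints, there are also proofs that classify stationary points \cite{pg,son}.

The purpose of this paper is to prove both theorems of \cite{lwzl} using only the spectral theorem, Sylvester's law of inertia, and the continuity of the roots of a polynomial. In particular, we do not assume \eqref{eq:unweighted} or any interlacing theorem. After a shift that makes $A\succeq0$, the indefinite case takes three steps.
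\begin{enumerate}
\item For a diagonalizable pencil, $A-\lambda_i^+B$ visibly has fewer than $i$ negative eigenvalues. This fact alone gives the sharp lower bound when $D\succeq0$, whether or not $B$ is singular.
\item The pencil $(A+\varepsilon I)-\lambda B$ is diagonalizable, and its finite eigenvalues converge as $\varepsilon\to0^+$. Nothing needs to be known about the Jordan structure of the limit.
\item If $D\not\succeq0$ and the shifted $A$ is nonzero, moving one column of $X$ along a hyperbola sends the objective to $-\infty$.
\end{enumerate}
The lemma behind the first step also settles the case of definite $B$.

The individual devices are not new. Proving interlacing by inertia is classical; see \cite{zclw} for a systematic account, and \cite{kv,llb} for interlacing inequalities for indefinite $B$. Adding $\varepsilon I$ and varying a minimizer to first order are standard. Summation by parts, hyperbolic rotations, and a limit from diagonalizable pencils all occur in \cite{lwzl}. Our contribution is to arrange these devices so that the structure theory becomes unnecessary.

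Throughout, $A,B\in\bbC^{n\times n}$ and $D\in\bbC^{k\times k}$ are Hermitian, and
\[
Q^{\HH}DQ=\diag(\omega_1,\ldots,\omega_k),\qquad \omega_1\ge\cdots\ge\omega_k,
\]
with $Q$ unitary. Taking $XQ$ as the new variable preserves the constraint in \eqref{eq:problem} and turns the objective into
\begin{equation}\label{eq:f}
f(X)=\sum_{i=1}^k\omega_i\,x_i^{\HH}Ax_i,\qquad X=[x_1,\ldots,x_k].
\end{equation}
The proofs use this form.

Sections~\ref{sec:def} and~\ref{sec:indef} state the results for definite and indefinite $B$. Sections~\ref{sec:pf-def} and~\ref{sec:pf-indef} prove them, and section~\ref{sec:concl} concludes.

\medskip
\textbf{Notation.} We write $X^{\HH}$, $\cR(X)$, and $\cN(X)$ for the conjugate transpose, range, and null space of $X$. The relations $M\succ0$ and $M\succeq0$ mean positive definite and positive semi-definite. For Hermitian $M$, let $\nu(M)$ be the number of its negative eigenvalues. This is the largest dimension of a subspace on which $M$ is negative definite. Hence
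\begin{equation}\label{eq:sylvester}
\nu(X^{\HH}MX)\le\nu(M)
\end{equation}
for every $X$, with equality if $X$ is square and nonsingular. Empty sums are zero.

\section{Positive Definite $B$}\label{sec:def}

When $B\succ0$, there is a matrix $U=[u_1,\ldots,u_n]$ with
\begin{equation}\label{eq:eig-def}
U^{\HH}BU=I_n,\qquad U^{\HH}AU=\diag(\lambda_1,\ldots,\lambda_n),\qquad \lambda_1\le\cdots\le\lambda_n .
\end{equation}
Let $D$ have $\ell_+$ positive and $\ell_-$ negative eigenvalues. Let $\widehat Q$ consist of the first $\ell_+$ and the last $\ell_-$ columns of $Q$.

\begin{theorem}[{\cite[Theorem~2.1]{lwzl}}]\label{thm:def}
If $B\succ0$ and $1\le k\le n$, then
\begin{equation}\label{eq:def}
\min_{X^{\HH}BX=I_k}\tr(DX^{\HH}AX)=\sum_{i=1}^{\ell_+}\omega_i\lambda_i+\sum_{i=k-\ell_-+1}^{k}\omega_i\lambda_{i+n-k}.
\end{equation}
For any minimizer $X$, put $Z=X\widehat Q$ and $M=Z^{\HH}AZ$. Then $AZ=BZM$, and $M$ has the eigenvalues
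\begin{equation}\label{eq:list}
\lambda_1,\ldots,\lambda_{\ell_+},\ \lambda_{n-\ell_-+1},\ldots,\lambda_n .
\end{equation}
Thus $\cR(Z)$ is an eigenspace of $A-\lambda B$ for these eigenvalues. If the nonzero $\omega_i$ are distinct, then $M$ is diagonal, with the entries \eqref{eq:list} in that order.
\end{theorem}

Nonsingular $D$ is the special case $\widehat Q=Q$. The corresponding statement for maxima follows on changing the sign of $A$.

\section{Genuinely Indefinite $B$}\label{sec:indef}

Let $B$ have $n_+$ positive and $n_-$ negative eigenvalues, and put $r=n_++n_-$. We call $B$ \emph{genuinely indefinite} if $n_+,n_-\ge1$. The pencil $A-\lambda B$ is \emph{positive semi-definite} if $A-\lambda_0B\succeq0$ for some real $\lambda_0$. It is \emph{diagonalizable} if $U^{\HH}AU$ and $U^{\HH}BU$ are both diagonal for some nonsingular $U$.

The \emph{finite eigenvalues} of the pencil are the points at which $\rank(A-\lambda B)$ falls below its maximum $\rho$. As usual, they are counted as roots of the greatest common divisor of the $\rho\times\rho$ minors, so they and their multiplicities are invariant under congruence. A positive semi-definite pencil has $r$ finite eigenvalues, all real. This is known \cite{llb}, and it also follows from Lemma~\ref{lem:limit} by a shift. We label them
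\[
\lambda_{n_-}^-\le\cdots\le\lambda_1^-\le\lambda_1^+\le\cdots\le\lambda_{n_+}^+ .
\]

\begin{theorem}[{cf.\ \cite[Theorem~3.1]{lwzl}}]\label{thm:indef}
Let $A-\lambda B$ be positive semi-definite, $B$ genuinely indefinite, and $1\le k\le n_+$. If $D\succeq0$ or $A$ is a real multiple of $B$, then
\begin{equation}\label{eq:indef}
\inf_{X^{\HH}BX=I_k}\tr(DX^{\HH}AX)=\sum_{i=1}^k\omega_i\lambda_i^+ .
\end{equation}
In all other cases the infimum is $-\infty$. If the infimum is finite and the pencil is diagonalizable, it is attained at an $X$ for which the $i$th column of $XQ$ is an eigenvector for $\lambda_i^+$, $1\le i\le k$.
\end{theorem}

The 2021 version of \cite{lwzl} asserts that, for $A\ne0$, the infimum is finite only if $D\succeq0$. The condition $A\neq0$ has to be imposed on the shifted matrix $A-\lambda_0B$. Indeed, for $A=B=\diag(1,-1)$, $k=1$, and $D=-1$, the objective is constantly $-1$. The sequel \cite[Theorem~3.1]{ll} likewise excludes real multiples of $B$. Apart from this necessary correction, Theorem~\ref{thm:indef} contains the whole of the original statement.

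Replacing $B$ by $-B$ negates the finite eigenvalues and gives the next result.

\begin{corollary}\label{cor:minus}
Theorem~\ref{thm:indef} holds with the constraint $X^{\HH}BX=-I_k$, $1\le k\le n_-$. The finite value is then $-\sum_{i=1}^k\omega_i\lambda_i^-$, and the eigenvectors are those for $\lambda_i^-$.
\end{corollary}

The two signs can be combined when $D$ is block diagonal.

\begin{corollary}[{\cite[Corollary~3.2]{lwzl}}]\label{cor:mixed}
Let $A-\lambda B$ be positive semi-definite, $B$ genuinely indefinite, and $0\le k_\pm\le n_\pm$. Put $J_k=\diag(I_{k_+},-I_{k_-})$. Let $D=\diag(D_+,D_-)$, where $D_\pm\succeq0$ has order $k_\pm$ and eigenvalues $\omega_1^\pm\ge\cdots\ge\omega_{k_\pm}^\pm$. Then
\begin{equation}\label{eq:mixed}
\inf_{X^{\HH}BX=J_k}\tr(DX^{\HH}AX)=\sum_{i=1}^{k_+}\omega_i^+\lambda_i^+-\sum_{i=1}^{k_-}\omega_i^-\lambda_i^- ,
\end{equation}
and the infimum is attained if the pencil is diagonalizable.
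\end{corollary}

\section{Proof of Theorem~\ref{thm:def}}\label{sec:pf-def}

We need two lemmas, neither of which assumes that $B$ is definite. The first supplies every lower bound in the paper. The second serves only to describe the minimizers in Theorem~\ref{thm:def}.

\begin{lemma}\label{lem:bound}
Let $\omega_1\ge\cdots\ge\omega_k\ge0$, and let $\theta_1,\ldots,\theta_k$ be real numbers with $\nu(A-\theta_iB)<i$ for each $i$. If $X^{\HH}BX=I_k$, then
\begin{equation}\label{eq:bound}
\sum_{i=1}^k\omega_i\,x_i^{\HH}Ax_i\ge\sum_{i=1}^k\omega_i\theta_i .
\end{equation}
\end{lemma}

\begin{proof}
Put $X_j=[x_1,\ldots,x_j]$ and $M_j=X_j^{\HH}AX_j$. For $i\le j$, the matrix
\[
M_j-\theta_iI_j=X_j^{\HH}(A-\theta_iB)X_j
\]
has fewer than $i$ negative eigenvalues, by \eqref{eq:sylvester}. So the $i$th smallest eigenvalue of $M_j$ is at least $\theta_i$, and
\[
\delta_j:=\tr(M_j)-(\theta_1+\cdots+\theta_j)\ge0 .
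\]
With $\omega_{k+1}=0$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{i=1}^k\omega_i\,(x_i^{\HH}Ax_i-\theta_i)=\sum_{j=1}^k(\omega_j-\omega_{j+1})\,\delta_j\ge0 ,
\end{equation}
as required.
\end{proof}

\begin{lemma}\label{lem:equal}
In Lemma~\ref{lem:bound}, suppose that $\omega_k>0$ and that \eqref{eq:bound} is an equality. Then $M=X^{\HH}AX$ has the eigenvalues $\theta_1,\ldots,\theta_k$, and $AX=BXM$. If the $\omega_i$ are distinct, then $M=\diag(\theta_1,\ldots,\theta_k)$.
\end{lemma}

\begin{proof}
Take any $j$ with $\omega_j>\omega_{j+1}$. By \eqref{eq:parts}, $\delta_j=0$, so the eigenvalues of $M_j$ are exactly $\theta_1,\ldots,\theta_j$. By Lemma~\ref{lem:bound} with unit weights, $X_j$ minimizes $\tr(Y^{\HH}AY)$ subject to $Y^{\HH}BY=I_j$.

Let $y^{\HH}BX_j=0$ and $i\le j$. For small $s\in\bbC$, replace $x_i$ by $(x_i+sy)/\sqrt{1+|s|^2y^{\HH}By}$. This preserves the constraint and changes the trace by $2\operatorname{Re}(\bar s\,y^{\HH}Ax_i)+O(|s|^2)$. Hence $y^{\HH}AX_j=0$. It follows that $AX_j=BX_jL$ for some $L$, and multiplying by $X_j^{\HH}$ gives $L=M_j$. The choice $j=k$ proves the first assertion.

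If the weights are distinct, every $j$ qualifies. Taking $y=x_m$ with $m>j$ shows that $M$ is diagonal, and $\delta_1=\cdots=\delta_k=0$ identifies its entries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:def}]
By \eqref{eq:eig-def}, $\nu(A-\lambda_iB)<i$ and $\nu(-A+\lambda_{n+1-i}B)<i$. Apply Lemma~\ref{lem:bound} twice:
\begin{itemize}
\item to $A$ and $X_+=[x_1,\ldots,x_{\ell_+}]$, with weights $\omega_i$ and $\theta_i=\lambda_i$;
\item to $-A$ and $X_-=[x_k,x_{k-1},\ldots,x_{k-\ell_-+1}]$, with weights $-\omega_{k+1-i}$ and $\theta_i=-\lambda_{n+1-i}$.
\end{itemize}
The sum of the two inequalities bounds $f(X)$ below by the right-hand side of \eqref{eq:def}. Equality holds at $[u_1,\ldots,u_{k-\ell_-},u_{n-\ell_-+1},\ldots,u_n]$.

At a minimizer both inequalities are equalities, so Lemma~\ref{lem:equal} applies to each nonempty block. It gives $AX_\pm=BX_\pm M_\pm$ with $M_\pm=X_\pm^{\HH}AX_\pm$, and it determines the eigenvalues of $M_\pm$, or $M_\pm$ itself if the nonzero weights are distinct. Also $X_-^{\HH}AX_+=X_-^{\HH}BX_+M_+=0$. Since $Z$ is $[X_+,X_-]$ with the columns of $X_-$ reversed, the assertions about $Z$ follow.
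\end{proof}

\section{Proof of Theorem~\ref{thm:indef}}\label{sec:pf-indef}

Replacing $A$ by $A-\lambda_0B$ lowers every finite eigenvalue by $\lambda_0$ and both sides of \eqref{eq:indef} by $\lambda_0\tr(D)$. It does not affect eigenvectors or diagonalizability. We may therefore assume $A\succeq0$. Since $B$ is indefinite, $A$ is now a real multiple of $B$ only if $A=0$.

The following lemma takes the place of the canonical form.

\begin{lemma}\label{lem:limit}
Let $A\succeq0$ and $A_\varepsilon=A+\varepsilon I$. The pencil $A_\varepsilon-\lambda B$ is diagonalizable for $\varepsilon>0$. For every $\varepsilon\ge0$ it has $r$ finite eigenvalues, all real. Arranged in order, they are continuous at $\varepsilon=0$.
\end{lemma}

\begin{proof}
For $\varepsilon>0$, take $U=A_\varepsilon^{-1/2}V$, where the unitary matrix $V$ diagonalizes $A_\varepsilon^{-1/2}BA_\varepsilon^{-1/2}$. Then $U$ diagonalizes the pencil, so the finite eigenvalues are real.

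Split $\bbC^n$ orthogonally into $\cR(B)$, a subspace of $\cN(B)$, and $\cN(A)\cap\cN(B)$. In a matching orthonormal basis,
\[
A_\varepsilon-\lambda B=
\begin{bmatrix}
A_{11}+\varepsilon I-\lambda B_1 & A_{12} & 0\\
A_{12}^{\HH} & A_{22}+\varepsilon I & 0\\
0&0&\varepsilon I
\end{bmatrix},
\]
where empty blocks are omitted. Here $B_1$ is nonsingular of order $r$, and $A_{22}\succ0$ because $x^{\HH}Ax=0$ forces $Ax=0$. Let $p_\varepsilon(\lambda)$ be the determinant of the leading $2\times2$ block matrix. For every $\varepsilon\ge0$ it has degree $r$, with leading coefficient $\det(-B_1)\det(A_{22}+\varepsilon I)\ne0$. The last block does not involve $\lambda$, so the finite eigenvalues are the roots of $p_\varepsilon$. These converge to the roots of $p_0$, which are therefore real as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indef}]
If $A=0$, the objective and all finite eigenvalues vanish, and every feasible $X$ is a minimizer whose columns are eigenvectors. Assume $A\ne0$.

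\smallskip
\textbf{Step 1: $D\succeq0$ and the pencil is diagonalizable.}
Scale and order the columns of $U=[u_1,\ldots,u_n]$ so that
\[
U^{\HH}BU=\diag(I_{n_+},-I_{n_-},0),\qquad U^{\HH}AU=\diag(a_1,\ldots,a_n),\qquad a_1\le\cdots\le a_{n_+}.
\]
Every $a_j$ is nonnegative. The finite eigenvalues are $a_1,\ldots,a_{n_+}$ and $-a_{n_++1},\ldots,-a_r$, so $\lambda_i^+=a_i$ for $i\le n_+$. The diagonal matrix $U^{\HH}(A-a_iB)U$ can be negative only in its first $i-1$ entries. Thus $\nu(A-\lambda_i^+B)<i$, and Lemma~\ref{lem:bound} gives $f(X)\ge\sum_{i=1}^k\omega_i\lambda_i^+$. Equality holds at $[u_1,\ldots,u_k]$, and $Au_i=\lambda_i^+Bu_i$.

\smallskip
\textbf{Step 2: $D\succeq0$ in general.}
Let $f_\varepsilon$ be the objective \eqref{eq:f} for $A_\varepsilon$, and let $m_\varepsilon$ be the right-hand side of \eqref{eq:indef} for $A_\varepsilon-\lambda B$. For $\varepsilon>0$, Lemma~\ref{lem:limit} and Step~1 give $\min f_\varepsilon=m_\varepsilon$. Since $D\succeq0$, we have $f\le f_\varepsilon$. So for each feasible $X$,
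\[
\inf f\le m_\varepsilon\le f_\varepsilon(X).
\]
Letting $\varepsilon\to0^+$ and using Lemma~\ref{lem:limit}, we get $\inf f\le m_0\le f(X)$. Hence $\inf f=m_0$.

\smallskip
\textbf{Step 3: $D\not\succeq0$, that is, $\omega_k<0$.}
The nonempty open set $\{y:y^{\HH}By<0\}$ is not contained in the proper subspace $\cN(A)$. So some $y$ satisfies $y^{\HH}By=-1$ and $y^{\HH}Ay>0$. By the law of inertia, the form $x^{\HH}Bx$ still has $n_+\ge k$ positive squares on the hyperplane $y^{\HH}Bx=0$. Hence there is a feasible $X$ with $y^{\HH}BX=0$. Choose the sign of $y$ so that $\operatorname{Re}(y^{\HH}Ax_k)\ge0$, and replace $x_k$ by
\[
x(s)=\sqrt{1+s^2}\,x_k+sy,\qquad s\ge0 .
\]
The matrix remains feasible, and $x(s)^{\HH}Ax(s)\ge s^2y^{\HH}Ay$. The other columns are fixed and $\omega_k<0$, so $f\to-\infty$ as $s\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mixed}]
The shift lowers both sides of \eqref{eq:mixed} by $\lambda_0\tr(DJ_k)$, so we may again assume $A\succeq0$. We may also take $D_\pm=\diag(\omega_1^\pm,\ldots,\omega_{k_\pm}^\pm)$. Theorem~\ref{thm:indef} and Corollary~\ref{cor:minus}, applied to the first $k_+$ and the last $k_-$ columns of $X$, give the lower bound. For a diagonalizable pencil, it is attained by the columns of $U$ in Step~1 that belong to $\lambda_1^+,\ldots,\lambda_{k_+}^+$ and $\lambda_1^-,\ldots,\lambda_{k_-}^-$. Step~2 then applies with \eqref{eq:mixed} in place of \eqref{eq:indef}.
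\end{proof}

\section{Conclusion}\label{sec:concl}

Both theorems of \cite{lwzl} rest on one observation: if $X^{\HH}BX=I_k$, then $X^{\HH}AX-tI_k$ has no more negative eigenvalues than $A-tB$. For positive definite $B$, this gives the minimum, and a first-order variation describes the minimizers. For a positive semi-definite pencil with indefinite $B$ and $D\succeq0$, it gives the infimum after one limit, with singular pencils and Jordan blocks included. The unweighted formula \eqref{eq:unweighted} is recovered as the case $D=I_k$ of Corollary~\ref{cor:mixed}. We have not treated the more general problem for two matrix pairs solved in \cite{ll}.

\end{document}
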